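\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem*{assumption}{Assumption A}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Random batches make Stein variational gradient descent ergodic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the long time behavior of RBM-SVGD, the random batch version of Stein variational gradient descent, on the torus. The batch size is fixed and may be $2$, and no noise is added to the particles. We prove that the $N$-particle system is geometrically ergodic once an arbitrarily small fraction of the step sizes is random. The result covers the Gaussian kernel for generic targets, and Mat\'ern kernels for exactly those targets that have no invariant direction. For Mat\'ern kernels and mean step size $\eta$, we also show that the empirical measure is accurate at every iteration after the first $\eta^{-3}$, and we identify its bias, which is of first order in $\eta$. A suitable choice of $\eta$ gives a last iterate whose kernel Stein discrepancy is of smaller order than $N^{-1/2}$, at cost $O(N)$ per iteration. For constant steps the same accuracy holds over an exponentially long horizon.
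\end{abstract}

\section{Introduction}

Bayesian computation requires points whose empirical measure approximates a density $\pi\propto e^{-V}$. A Markov chain Monte Carlo method comes with a basic guarantee: the chain forgets its initial state, and once it has mixed it can be stopped at any time. Stein variational gradient descent (SVGD), due to Liu and Wang \cite{LW}, replaces the chain by the deterministic system
\begin{gather}\label{eq:svgd}
\dot X_i=\frac1N\sum_{j=1}^N F(X_i,X_j),\qquad F(x,y)=-\nabla K(x-y)-K(x-y)\nabla V(y),
\end{gather}
where $K$ is a positive definite kernel. Its mean field limit converges to $\pi$ \cite{LLN}, and local rates for this convergence were found in \cite{CCCF}.

For finitely many particles there is no comparable guarantee. Shi and Mackey \cite{SM} obtained the rate $(\log\log N)^{-1/2}$ in kernel Stein discrepancy (KSD) at a time tuned to $N$. Banerjee, Balasubramanian and Ghosal \cite{BBG} reached $N^{-1/2}$ for time averages; see also \cite{LGLN}. The time-uniform estimates of \cite{BBK} concern time averages or finite rank kernels. Teolis and de Hoop \cite{TdH} control the last iterate at all late times, with rate $(\log N)^{-1/2}$, for a kernel built from the inverse of the Langevin generator of the target. Ergodicity or last iterate bounds are also known when Gaussian noise is added to the particles \cite{DNS,PBS,BK}.

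Li, Li, Liu, Liu and Lu \cite{source} reduced the cost of one step of \eqref{eq:svgd} from $O(N^2)$ to $O(N)$ by the random batch method of \cite{JLL}. They showed that the resulting algorithm, RBM-SVGD, stays close to \eqref{eq:svgd} on bounded time intervals. They also suggested that the randomness of the batches might improve the ergodic behavior of the particles. The ergodic theory of the random batch method in \cite{JLYZ} does not decide this, because it relies on a Brownian forcing. The rates of Das and Nagaraj \cite{DN} concern a different scheme, in which all particles share one batch and the output time is random.

In this work, we confirm the suggestion of \cite{source} on the torus, which is the setting of their analysis. Each step has length $\eta$, except that with probability $\theta$ the length is drawn uniformly from $[0,2\eta]$. Theorem \ref{thm:erg} states that for every $\theta>0$, and under a nondegeneracy condition on $(K,V)$, the law of all $N$ particles converges geometrically in total variation. Under the limit law, the mean squared KSD is $O(\eta+1/N)$. Theorem \ref{thm:last} is quantitative. For Mat\'ern kernels and suitable $N$, the empirical measure $\mu_k$ satisfies
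\[
\mu_k=\pi+\frac{(1+\theta/3)\,\eta}{2(p-1)}\,g+o(\eta)\qquad\text{uniformly in }k\ge\eta^{-3},
\]
in root mean square KSD. Here $p$ is the batch size and $g$ solves an explicit linear equation. To our knowledge, this is the first polynomial rate at all late iterations for a version of SVGD with a standard kernel, general targets and no added noise.

The proofs use three properties of the algorithm. Away from the target, an iteration expands volume in the $N$-particle space; this is an exponential form of the entropy identity of \cite{BBG}. Near the target, the choice of batches can move the configuration in all $Nd$ directions. Finally, the batches create a weak diffusion, which damps the high frequencies that the kernel hardly sees. The use of random durations to produce densities comes from the theory of randomly switched flows \cite{BH,BLMZ,AMM}.

\section{Mathematical background of SVGD}

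We give $\T^d$ its normalized Lebesgue measure and the characters $e^{in\cdot x}$, $n\in\mathbb Z^d$, and write $\langle n\rangle=(1+|n|^2)^{1/2}$. Throughout, $V\in C^\infty(\T^d)$, and $K$ is real and even with
\[
\hat K(n)>0\ \text{ for all }n,\qquad \sum_n\langle n\rangle^8\hat K(n)<\infty .
\]
Let $S\phi=\nabla\cdot\phi-\nabla V\cdot\phi$ be the Stein operator and let $\kappa(x,y)=S_xF(x,y)$. For a signed measure $f$, put
\[
v_f=\int F(\cdot,y)\,df(y)=-K*(\nabla f+f\nabla V),\qquad u_f=Sv_f=\int\kappa(\cdot,y)\,df(y).
\]
The form $\langle f,f'\rangle_*=\int u_f\,df'$ is symmetric, and
\begin{gather}\label{eq:ksd}
\|f\|_*^2=\iint\kappa\,df\,df=\sum_n\hat K(n)\,\big|(\nabla f+f\nabla V)^\wedge(n)\big|^2,\qquad \|v_f\|_\infty\le C\|f\|_* .
\end{gather}
Since $\nabla f+f\nabla V=\pi\nabla(f/\pi)$, this seminorm vanishes exactly on the multiples of $\pi$. For a probability measure $\mu$, the number $\|\mu\|_*=\|\mu-\pi\|_*$ is its KSD. It is weakly continuous, so by compactness $\|\mu\|_*\to0$ forces $\mu\to\pi$ in the Wasserstein distances $W_1$ and $W_2$.

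The covariance of a single interaction at equilibrium is
\begin{gather}
\Sigma(x)=\int F(x,y)\otimes F(x,y)\,d\pi(y).
\end{gather}
The substitution $y=x-w$ shows that $\Sigma\in C^\infty$.

By a \emph{Mat\'ern kernel} we mean $\hat K(n)=\langle n\rangle^{-2s}$ with $s>d/2+4$. In this case we set $r=s-1$, so that $H^r$ is an algebra contained in $C^3$. The derivatives of $K$ up to order $3$ belong to $H^r$. From the formula for $u_f$,
\begin{gather}\label{eq:principal}
\|u_f-(1-\Delta)^{-r}f\|_{H^{t+2r+1}}\le C_t\|f\|_{H^t},\qquad t\in\R .
\end{gather}
Thus $f\mapsto u_f$ is Fredholm of index zero from $H^t$ to $H^{t+2r}$. Its kernel consists of smooth functions, and so is spanned by $\pi$. Also $\int u_f\,d\pi=0$. The map is therefore an isomorphism from $\{f\in H^t:\int f=0\}$ onto $\{u\in H^{t+2r}:\int u\,d\pi=0\}$. Since $\|f\|_*=\|\pi\nabla(f/\pi)\|_{H^{-s}}$, we have (compare \cite{CCCF})
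\begin{gather}\label{eq:equiv}
\|f\|_*\asymp\|f\|_{H^{-r}}\asymp\|u_f\|_{H^r}\qquad\text{if }\textstyle\int f=0 .
\end{gather}

\section{Ergodicity of RBM-SVGD}

\subsection{The algorithm}

Fix $p\ge2$ and let $N$ be a multiple of $p$. A \emph{division} $\omega$ is a partition of $\{1,\dots,N\}$ into batches of size $p$. We write $j\sim i$ if $j\ne i$ lies in the batch of $i$. For $z=(x_1,\dots,x_N)\in\T^{Nd}$, define $\mu_z=\frac1N\sum_i\delta_{x_i}$ and
\begin{gather}
G_{\omega,i}(z)=\frac1NF(x_i,x_i)+\frac{N-1}{N(p-1)}\sum_{j\sim i}F(x_i,x_j),\qquad \Phi_{\omega,h}(z)=z+hG_\omega(z).
\end{gather}
RBM-SVGD \cite[Algorithm 3]{source} is the iteration
\begin{gather}\label{eq:rbm}
Z_k=\Phi_{\omega_k,\eta_k}(Z_{k-1}),
\end{gather}
with independent uniformly distributed divisions $\omega_k$. We take the steps $\eta_k$ independent of each other and of everything else, with law
\[
(1-\theta)\,\delta_\eta+\theta\,\mathrm{Unif}[0,2\eta],\qquad 0\le\theta\le1 .
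\]
All particles use the same step, and $\theta=0$ means constant steps. Let $P$ be the transition kernel of \eqref{eq:rbm}, and put $\mu_k=\mu_{Z_k}$ and $m=\pi^{\otimes N}$.

Unless stated otherwise, constants depend only on $d,p,K,V$, and $\eta$ is smaller than such a constant. The matrix $\nabla G_\omega$ is block diagonal with bounded blocks. Hence $\|h\nabla G_\omega\|\le1/2$ for $h\le2\eta$, and $\Phi_{\omega,h}$ is a diffeomorphism.

We use two facts about a uniform division. First, $\E G_{\omega,i}(z)=v_{\mu_z}(x_i)$. Second, suppose that $\Gamma(\omega)$ takes values in a Hilbert space and changes by at most $b$ when two labels are exchanged. Generate $\omega$ from a random permutation, revealed one entry at a time. The resulting martingale has increments bounded by $b$, so the Azuma inequality in Hilbert space \cite[Theorem 3.5]{Pin} gives
\begin{gather}\label{eq:azuma}
\PP(\|\Gamma-\E\Gamma\|\ge t)\le2e^{-t^2/(2Nb^2)} .
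\end{gather}
For real $\Gamma$ one also has $\E e^{\Gamma-\E\Gamma}\le e^{Nb^2/2}$.

\subsection{Theoretic results}

Ergodicity requires that pair interactions conserve nothing. We use the following condition, whose second part is an analogue of the absence of collision invariants in kinetic theory.

\begin{assumption}
{\rm(A1)} $\Sigma(x)$ is positive definite for every $x$.

{\rm(A2)} If $\xi:\T^d\to\R^d$ and $\psi:\T^d\to\R$ are continuous and
\begin{gather}\label{eq:inv}
\xi(x)\cdot F(x,y)+\xi(y)\cdot F(y,x)=\psi(x)+\psi(y)\qquad\text{for all }x,y,
\end{gather}
then $\xi=0$.
\end{assumption}

We say that $V$ has an \emph{invariant direction} if $e\cdot\nabla V\equiv0$ for some $e\neq0$. One can then take $e\in\mathbb Z^d$, and \eqref{eq:rbm} conserves $\sum_ie\cdot x_i$ modulo the period, so it is not ergodic. For Mat\'ern kernels there is no other obstruction.

\begin{proposition}\label{prop:A}
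{\rm(a)} For a Mat\'ern kernel, {\rm(A1)} holds for every $V$, and {\rm(A2)} holds if and only if $V$ has no invariant direction.

{\rm(b)} If $K>0$ pointwise, as for the periodized Gaussian kernel, then Assumption A holds on an open dense set of $V\in C^\infty(\T^d)$.
\end{proposition}

The proof is in Appendix \ref{app:A}. Our first lemma expresses the expansion of volume, and does not need Assumption A.

\begin{lemma}\label{lem:vol}
Let $w_{\omega,h}$ be the density of $(\Phi_{\omega,h})_\#m$ with respect to $m$. For $0\le h\le2\eta$ and all $z$,
\begin{gather}\label{eq:vol}
\E_\omega w_{\omega,h}(z)\le\exp\Big(Nh\big(\delta-\tfrac12\|\mu_z\|_*^2\big)\Big),\qquad \delta=C(\eta+1/N).
\end{gather}
For a Mat\'ern kernel this also holds with $\delta=C(\eta^2+N^{-1}\log N)$.
\end{lemma}

\begin{proof}
The density factorizes as $w_{\omega,h}(z)=\prod_{B\in\omega}w(z_B)$, where $w$ is the corresponding density for one batch. On $\T^{pd}$, put $G^0_i(y)=\frac1{p-1}\sum_{j\ne i}F(y_i,y_j)$. Expanding the push-forward in $h$ gives, uniformly,
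\begin{gather*}
w=1-hw_1+h^2w_2+O(h^3+h/N),\\
w_1=\frac1{p-1}\sum_{i\ne j}\kappa(y_i,y_j),\qquad w_2=\frac{\nabla^2:(\pi^{\otimes p}\,G^0\otimes G^0)}{2\,\pi^{\otimes p}} .
\end{gather*}
So $\log w_{\omega,h}=-h\sum_Bw_1(z_B)+O(Nh^2+h)$. The sum over $B$ has mean
\[
\frac1{N-1}\sum_{i\ne j}\kappa(x_i,x_j)=N\|\mu_z\|_*^2+O(1),
\]
and changes by $O(1)$ when two labels are exchanged. The exponential bound after \eqref{eq:azuma} proves \eqref{eq:vol}.

Now let $K$ be a Mat\'ern kernel. The function $w_2$ involves at most three derivatives of $K$. It is therefore bounded in $H^r$ in each variable, uniformly in the others. Moreover $\int w_2\,d\pi^{\otimes p}=0$. Replacing one factor at a time and using \eqref{eq:equiv}, we get $|\int w_2\,d\nu^{\otimes p}|\le C\|\nu\|_*$ for every probability measure $\nu$. Since $\int w_1\,d\nu^{\otimes p}=p\|\nu\|_*^2$, Young's inequality yields
\[
\int w\,d\nu^{\otimes p}\le1-\tfrac p2h\|\nu\|_*^2+C(h^3+h/N).
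\]
List the batches in random order as $B_1,\dots,B_{N/p}$, and let $\nu_j$ be the empirical measure of the particles in $B_1\cup\dots\cup B_j$. Given the batches with index greater than $j$, the batch $B_j$ is a sample without replacement from $\nu_j$. Its law is within $C/j$ of $\nu_j^{\otimes p}$ in total variation, and $|w-1|\le Ch$. Hence
\[
\E\big[w(z_{B_j})\mid B_{j+1},\dots,B_{N/p}\big]\le\exp\big(-\tfrac p2h\|\nu_j\|_*^2+Ch^3+Ch/j\big).
\]
Applying this for $j=1,2,\dots$ in turn,
\[
\E\Big[w_{\omega,h}(z)\exp\Big(\tfrac p2h\sum_j\|\nu_j\|_*^2\Big)\Big]\le\exp(CNh^3+Ch\log N).
\]
Given the unordered division $\omega$, each $\nu_j$ has mean $\mu_z$. By Jensen's inequality, the conditional mean of the exponential on the left is at least $\exp(\frac12Nh\|\mu_z\|_*^2)$. This proves the second claim.
\end{proof}

In particular $mP\le e^Nm$. Below, $\E_\nu$ and $\PP_\nu$ refer to the chain with initial measure $\nu$, whose mass may be less than one.

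\begin{lemma}\label{lem:occ}
Let $\nu\le e^Am$ have mass at most one, and let $\delta$ be as in Lemma \ref{lem:vol}. Then
\begin{gather}\label{eq:FK}
\E_\nu\exp\Big(N\sum_{j=1}^k\eta_j\big(\tfrac12\|\mu_j\|_*^2-\delta\big)\Big)\le e^A ,
\end{gather}
and for $b\ge2048\,\delta$,
\begin{gather}\label{eq:occ}
\PP_\nu\Big(\#\{1\le j\le k:\|\mu_j\|_*^2>b\}\ge k/8\Big)\le e^{A-c\eta Nbk}+e^{-ck}.
\end{gather}
\end{lemma}

\begin{proof}
Fix the steps and weight the law of $Z_k$ by the exponential in \eqref{eq:FK}. By \eqref{eq:vol} and induction on $k$, the weighted measure is at most $e^Am$. This gives \eqref{eq:FK}.

By Hoeffding's inequality, outside an event of probability $e^{-ck}$ at most $k/16$ of the steps are shorter than $\eta/16$. On the rest of the event in \eqref{eq:occ}, the sum in \eqref{eq:FK} is at least $k\eta b/512-2k\eta\delta\ge k\eta b/1024$. Markov's inequality finishes the proof.
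\end{proof}

The next lemma shows that the batches control every direction near the target. For $\xi\in(\R^d)^N$, write $|\xi|_1=\sum_i|\xi_i|$, and let $|\xi|$ be the Euclidean norm. Set
\[
Y_{\omega,h}=(I+h\nabla G_\omega)^{-1}G_\omega .
\]

\begin{lemma}\label{lem:dir}
Under Assumption A there are $\varepsilon_0,c>0$ and $N_0$ with the following properties. Let $N\ge N_0$ and let $z$ belong to $\G=\{z:W_1(\mu_z,\pi)<\varepsilon_0\}$.

{\rm(a)} The origin is an interior point of the convex hull of the vectors $G_\omega(z)\in\R^{Nd}$.

{\rm(b)} If $|\xi|=1$ and $0\le h\le2\eta$, then $\PP_\omega\big(|\xi\cdot Y_{\omega,h}(z)|\ge c/N\big)\ge c/N$.
\end{lemma}

\begin{proof}
Put $a_{ij}=\xi_i\cdot F(x_i,x_j)+\xi_j\cdot F(x_j,x_i)$. We first claim that, for small $\varepsilon_0$,
\begin{gather}\label{eq:four}
\frac1{N^4}\sum_{i,j,k,l}|a_{ij}-a_{il}-a_{kj}+a_{kl}|\ge\frac cN|\xi|_1 .
\end{gather}
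Otherwise there is a sequence of pairs $(z,\xi)$ with $\mu_z\to\pi$ and $|\xi|_1=N$ along which the left side tends to zero. Averaging over $k,l$ gives numbers $\psi_i$ with $\sum_i|\psi_i|\le CN$ and $N^{-2}\sum_{i,j}|a_{ij}-\psi_i-\psi_j|\to0$. With $\zeta_i=(\xi_i,\psi_i)$ and $\tilde F=(F,-1)$, this reads
\begin{gather}\label{eq:almost}
\frac1{N^2}\sum_{i,j}\big|\zeta_i\cdot\tilde F(x_i,x_j)+\zeta_j\cdot\tilde F(x_j,x_i)\big|\to0 .
\end{gather}
Multiply the expression inside the absolute value by $\tilde F(x_i,x_j)$ and average over $j$. We obtain $\frac1N\sum_i|M_z(x_i)\zeta_i+q(x_i)|\to0$, where
\[
M_z(x)=\int\tilde F(x,y)^{\otimes2}\,d\mu_z(y),\qquad q(x)=\frac1N\sum_j\big(\zeta_j\cdot\tilde F(x_j,x)\big)\tilde F(x,x_j).
\]
The matrices $M_z$ converge uniformly to $\mathrm{diag}(\Sigma,1)$, which is invertible by (A1). The functions $q$ are bounded in $C^1$. Along a subsequence there is thus a continuous function $\zeta=(\bar\xi,\bar\psi)$ with $\frac1N\sum_i|\zeta_i-\zeta(x_i)|\to0$. It satisfies $\int|\bar\xi|\,d\pi=1$, and it solves \eqref{eq:inv} by \eqref{eq:almost}. This contradicts (A2) and proves \eqref{eq:four}. Quadruples with a repeated index contribute $O(|\xi|_1/N^2)$ to \eqref{eq:four}, so we may discard them when $N$ is large.

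The quantity $\xi\cdot Y_{\omega,h}$ is a sum of contributions of the individual batches. For a set $Q$ of $2p$ labels, consider all splittings of $Q$ into two batches. Let $o_h(Q)$ be the difference between their largest and smallest total contributions.

Take distinct $i,j,k,l\in Q$, and split the other labels of $Q$ into two fixed sets of size $p-2$. Complete the first set by one of the pairs $\{i,j\}$, $\{i,l\}$, $\{k,j\}$, $\{k,l\}$, and the second by the complementary pair. For $h=0$, add the four total contributions with signs $+,-,-,+$. The self-interactions and all terms involving the fixed sets cancel, and what remains is
\[
\frac{2(N-1)}{N(p-1)}\,(a_{ij}-a_{il}-a_{kj}+a_{kl}).
\]
So \eqref{eq:four} gives $\E\,o_0(Q)\ge c|\xi|_1/N$ for a uniformly random $Q$. Since $|Y_{\omega,h,i}-G_{\omega,i}|\le Ch$, we have $|o_h(Q)-o_0(Q)|\le Ch\sum_{i\in Q}|\xi_i|$. For small $\eta$, therefore,
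\begin{gather}\label{eq:osc}
\E\,o_h(Q)\ge c|\xi|_1/N,\qquad 0\le h\le2\eta .
\end{gather}

To prove (a), draw a uniform division and form $\lfloor N/2p\rfloor$ random disjoint pairs of batches. Replace each pair by the splitting of its union $Q$ that maximizes $\xi\cdot G_\omega$. There are at most $4^p$ splittings, so the mean gain for this pair is at least $4^{-p}\E\,o_0(Q)$. Hence
\[
\max_\omega\xi\cdot G_\omega(z)\ge\sum_i\xi_i\cdot v_{\mu_z}(x_i)+c|\xi|_1\ge(c-C\varepsilon_0)|\xi|_1 .
\]
Decreasing $\varepsilon_0$ does not affect $c$, and makes the right side positive for all $\xi\ne0$. This is (a).

To prove (b), condition on all but two of the batches. Then \eqref{eq:osc} gives $\E|\xi\cdot Y_{\omega,h}|\ge c|\xi|_1/N$. Since $|\xi\cdot Y_{\omega,h}|\le C|\xi|_1$ and $|\xi|_1\ge1$, the claim follows.
\end{proof}

We can now state the ergodic theorem. It requires no relation between $N$ and $\eta$.

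\begin{theorem}\label{thm:erg}
Under Assumption A there are $\eta_0,N_0,C$ such that the following holds for $0<\eta\le\eta_0$, $N\ge N_0$ and $0<\theta\le1$. RBM-SVGD has exactly one absolutely continuous invariant probability measure $\Pi$ on $\T^{Nd}$. This measure is symmetric in the particles, and
\begin{gather}\label{eq:geo}
\int\|P^k(z,\cdot)-\Pi\|_{TV}\,dm(z)\le C_*\rho^k,\qquad k\ge0,
\end{gather}
where $C_*<\infty$ and $\rho<1$ may also depend on $N,\eta,\theta$. Moreover,
\begin{gather}\label{eq:acc}
\int\|\mu_z\|_*^2\,d\Pi(z)\le C(\eta+1/N).
\end{gather}
\end{theorem}

\begin{proof}
Let $\G_0=\{z:W_1(\mu_z,\pi)\le\varepsilon_0/4\}$. There is $b_0>0$, independent of $N$, such that $\|\mu_z\|_*^2\le b_0$ implies $z\in\G_0$. Choose $\eta_0$ and $N_0$ so that \eqref{eq:occ} applies with $b=b_0$.

\emph{Step 1: a local lower bound.} Let $\omega^1,\dots,\omega^J$ list all divisions. For $z\in\G$, define
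\[
\Psi_z(h_1,\dots,h_J)=\Phi_{\omega^J,h_J}\circ\dots\circ\Phi_{\omega^1,h_1}(z).
\]
The columns of $D\Psi_z(0)$ are the vectors $G_\omega(z)$. By Lemma \ref{lem:dir}(a), this matrix is surjective and its kernel contains a vector with strictly positive entries. Near $0$, the level set $\Psi_z^{-1}(z)$ is a manifold tangent to that kernel. It therefore contains a point of $(0,2\eta)^J$ at which $D\Psi_z$ is surjective.

With positive probability, the chain uses these $J$ divisions in order and draws all $J$ steps from the uniform law. The inverse function theorem with parameters then gives an open ball $U_z\ni z$ and $\beta_z>0$ such that
\begin{gather}\label{eq:localminor}
P^J(z',\cdot)\ge\beta_z\,m(\,\cdot\cap U_z)\qquad\text{for all }z'\in U_z .
\end{gather}

\emph{Step 2: a lower bound on $\G_0$.} For large $N$, the set $\G_0$ lies in one connected component of $\G$. Indeed, given $z,z'\in\G_0$, move the particles of $z$ along geodesics according to an optimal matching with $z'$. Along this path $W_1(\mu,\pi)\le3\varepsilon_0/4$. Then correct the labels by moving two particles at a time, which changes $W_1$ by $O(1/N)$.

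We can thus cover the compact set $\G_0$ by finitely many balls $U_z$, $z\in\G$, whose intersection graph is connected. By \eqref{eq:localminor}, in $J$ steps the chain can stay in its ball, or pass to any adjacent one, with probability bounded below. Hence there are $k_0$, $\beta>0$ and a probability measure $\nu_*$ with
\begin{gather}\label{eq:minor}
P^{k_0}(z,\cdot)\ge\beta\nu_*\qquad\text{for all }z\in\G_0 .
\end{gather}

\emph{Step 3: coupling.} Start two copies of the chain independently from probability measures $\nu,\nu'\le e^Am$. Run them independently until both lie in $\G_0$. Then use \eqref{eq:minor} to make them agree $k_0$ steps later with probability at least $\beta$. If they agree, keep them together, and otherwise repeat.

Each copy obeys \eqref{eq:occ}. So, outside an event of exponentially small probability, both lie in $\G_0$ at $3k/4$ or more of the times $1,\dots,k$. If they have still not met at time $k$, at least $3k/(4k_0)-1$ attempts have failed. Conditioning on the starting point of the first copy, we conclude that
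\begin{gather}\label{eq:couple}
\int\|P^k(z,\cdot)-\nu'P^k\|_{TV}\,d\nu(z)\le C_*e^A\rho^k .
\end{gather}
Take $\nu=m$ and $\nu'=mP$. Then $mP^k$ converges geometrically in total variation. Its limit $\Pi$ is invariant, symmetric and absolutely continuous. Taking $\nu=\nu'=m$ gives \eqref{eq:geo}. By truncation of the density, $\nu P^k\to\Pi$ for every absolutely continuous probability measure $\nu$, which proves uniqueness.

\emph{Step 4: accuracy.} Jensen's inequality in \eqref{eq:FK} gives $\sum_{j\le k}\E_m[\eta_j\|\mu_j\|_*^2]\le2\delta\eta k$. We have $\|\mu_j\|_*^2\ge\|\mu_{j-1}\|_*^2-C\eta$, and $\eta_j$ is independent of $\mu_{j-1}$. So $\frac1k\sum_{j<k}\E_m\|\mu_j\|_*^2\le2\delta+C\eta$. Letting $k\to\infty$ proves \eqref{eq:acc}.
\end{proof}

By \eqref{eq:geo}, convergence is geometric from every bounded initial density and from almost every configuration. By \eqref{eq:acc}, $\lim_k\E W_2(\mu_k,\pi)$ tends to zero as $\eta\to0$ and $N\to\infty$ in any manner. The ergodic theorem also shows that the time average along a \emph{single} particle converges almost surely to the one marginal of $\Pi$, whose squared KSD is $O(\eta+1/N)$.

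Random steps alone do not have this effect. With $d=1$ and one full batch, every step applies the same circle diffeomorphism to all particles. Their cyclic order is then conserved, and \eqref{eq:geo} fails for $N\ge3$.

\section{Accuracy of the last iterate}

In this section $K$ is a Mat\'ern kernel, and we set
\[
\gamma=\frac1{2s},\qquad \alpha=\frac{\E\eta_1^2}{2(p-1)\eta^2}=\frac{1+\theta/3}{2(p-1)} .
\]
We assume $N\ge\eta^{-2+\gamma}$. By the isomorphism described after \eqref{eq:principal}, there is a unique smooth function $g$ with
\begin{gather}\label{eq:g}
\nabla\cdot(\pi v_g)=\pi u_g=\nabla^2:(\Sigma\pi),\qquad\int g\,dx=0 .
\end{gather}
This equation balances the linearized SVGD drift against the diffusion created by the batches, in the spirit of the bias expansions of Talay and Tubaro \cite{TT}. We follow the corrected error
\[
f_z=\mu_z-\pi-\alpha\eta g .
\]

\begin{lemma}\label{lem:drift}
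There are $c_0,c_1,c_2>0$ such that the following holds with $R^2=c_0\eta^{2-2\gamma}$ and $\lambda=c_1\eta^{2-2\gamma}$. Start from $Z_0=z$, write $f=f_z$ and $f'=f_{Z_1}$, and assume $\|f\|_*\le R$. Then
\begin{gather}
\E\|f'\|_*^2\le(1-\lambda)\|f\|_*^2+C\eta^{4-\gamma},\label{eq:drift}\\
\E\exp\big(t\|f'\|_*^2\big)\le\exp\big(t(1-\lambda)\|f\|_*^2+Ct\eta^2R^2\big),\label{eq:expdrift}
\end{gather}
where $t=c_2\eta^{-2}$. If $\theta=0$, one may also take $t=c_2N\eta^{-2\gamma}$.
\end{lemma}

\begin{proof}
Write $\mu=\mu_z$ and $u=u_f$. Note that $\|v_\mu\|_{H^s}=\|\mu\|_*\le\|f\|_*+C\eta$ and $\|u\|_{C^3}\le C\|f\|_*$.

\emph{Step 1: the mean.} The partners of particle $i$ are within $O(1/N)$ in total variation of $p-1$ independent draws from $\mu$. The functions $F(x,\cdot)^{\otimes2}$ are bounded in $H^r$. Therefore
\begin{align*}
\E\,G_{\omega,i}^{\otimes2}&=\frac1{p-1}\int F(x_i,y)^{\otimes2}\,d\mu(y)+\frac{p-2}{p-1}v_\mu(x_i)^{\otimes2}+O(1/N)\\
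&=\frac{\Sigma(x_i)}{p-1}+O(\|f\|_*+\eta).
\end{align*}
Taylor's formula for $u$ now gives
\begin{gather}\label{eq:taylor}
\frac1\eta\langle f,\E f'-f\rangle_*=\int\big(v_\mu\cdot\nabla u+\alpha\eta\,\Sigma:\nabla^2u\big)\,d\mu+O\big(\eta\|f\|_*(\|f\|_*+\eta)\big).
\end{gather}
Split the measure of integration as $\mu=\pi+\alpha\eta g+f$. Since $Sv_\mu=u+\alpha\eta u_g$, integration by parts and \eqref{eq:g} show that the integral against $\pi$ equals $-\int u^2d\pi$. The integral against $\alpha\eta g$ is absorbed in the error term. For the integral against $f$, the algebra property gives
\[
\Big|\int v_\mu\cdot\nabla u\,df\Big|\le C\|u\|_{H^{r+1}}(\|f\|_*+\eta)\|f\|_* .
\]
The norm $\|u\|_{H^{r+1}}$ is finite because measures belong to $H^{1-r}$.

To treat the remaining term, put $\Lambda=(1-\Delta)^{r/2}$ and $U=\Lambda u\in H^1$. By \eqref{eq:principal}, $\|f-\Lambda^2u\|_{H^{1-r}}\le C\|f\|_*$. The commutator $[\Lambda,\Sigma]$ has order $r-1$. Finally, $\Sigma$ is uniformly positive definite by Proposition \ref{prop:A}(a). Hence
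\[
\int\Sigma:\nabla^2u\,df=-\int\nabla U\cdot\Sigma\nabla U\,dx+O\big(\|u\|_{H^{r+1}}\|f\|_*\big)\le-c\|u\|_{H^{r+1}}^2+C\|f\|_*^2 .
\]
Insert these bounds into \eqref{eq:taylor} and use Young's inequality:
\begin{gather}\label{eq:two}
\frac1\eta\langle f,\E f'-f\rangle_*\le-c\big(\|u\|_{L^2}^2+\eta\|u\|_{H^{r+1}}^2\big)+C\big(\eta^{-1}\|f\|_*^2+\eta\big)\|f\|_*^2+C\eta^3 .
\end{gather}
The first dissipative term comes from SVGD and the second from the batches. Together they control all frequencies, because
\[
1+\eta\langle n\rangle^{2s}\ge\big(\eta\langle n\rangle^{2s}\big)^{r/s}=\eta^{1-2\gamma}\langle n\rangle^{2r}.
\]
By \eqref{eq:equiv}, their sum is at least $c\eta^{1-2\gamma}\|f\|_*^2$. Choose $c_0$ small and then $\eta$ small. The right side of \eqref{eq:two} is then at most $-c\eta^{1-2\gamma}\|f\|_*^2+C\eta^3$.

A first order Taylor expansion of test functions in the unit ball of $H^r$ gives
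\begin{gather}\label{eq:condmean}
\big\|\E[f'\mid\eta_1]-f\big\|_*\le C\eta(\|f\|_*+\eta).
\end{gather}
Expanding the square, we obtain for a suitable $c_1$
\begin{gather}\label{eq:mean}
\|\E f'\|_*^2\le(1-2\lambda)\|f\|_*^2+C\eta^4 .
\end{gather}

\emph{Step 2: the fluctuation.} Let $\chi=f'-\E f'$. Exchanging two labels in $\omega_1$ moves at most $2p$ particles, each by $O(\eta)$. It thus changes $f'$ by $O(\eta/N)$ in $\|\cdot\|_*$. Apply \eqref{eq:azuma} conditionally on $\eta_1$, and use \eqref{eq:condmean}. This gives $\E\exp(\|\chi\|_*^2/\sigma^2)\le2$ with
\[
\sigma^2=C\eta^2\big(\|f\|_*^2+\eta^2+1/N\big)\le C\eta^2R^2 ,
\]
and with $\sigma^2=C\eta^2/N$ if $\theta=0$. In particular $\E\|\chi\|_*^2\le\sigma^2$, which together with \eqref{eq:mean} proves \eqref{eq:drift}.

The variable $\langle\E f',\chi\rangle_*$ is centered and sub-Gaussian. When $t\sigma^2$ is small, the Cauchy--Schwarz inequality therefore gives
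\begin{align*}
\E e^{t\|f'\|_*^2}&\le e^{t\|\E f'\|_*^2}\big(\E e^{4t\langle\E f',\chi\rangle_*}\big)^{1/2}\big(\E e^{2t\|\chi\|_*^2}\big)^{1/2}\\
&\le\exp\big(t(1+Ct\sigma^2)\|\E f'\|_*^2+Ct\sigma^2\big).
\end{align*}
For both stated values of $t$, a small $c_2$ ensures $Ct\sigma^2\le\lambda$. Now \eqref{eq:mean} gives \eqref{eq:expdrift}.
\end{proof}

Lemma \ref{lem:drift} is local. The sharper form of Lemma \ref{lem:vol} brings the chain into its range.

\begin{lemma}\label{lem:finite}
Let $\nu\le e^Am$ have mass at most one. Let $k\ge\eta^{-3}$ and $A\le N\eta^{3-\gamma}k$. Assume that either $k\le\exp(\eta^{-3\gamma/2})$, or $\theta=0$ and $k\le\exp(N\eta^{2-3\gamma})$. Then $\E_\nu\|f_{Z_k}\|_*^2\le C\eta^{2+\gamma}$.
\end{lemma}

\begin{proof}
Write $\mathcal E_j=\|f_{Z_j}\|_*^2$, which is bounded by a constant. Suppose first that $Z_0$ is deterministic and $\mathcal E_0\le R^2/2$. Let $\tau$ be the first time at which $\mathcal E_j>R^2$, and set $M_j=\E[e^{t\mathcal E_j};\tau\ge j]$. By \eqref{eq:expdrift} and Jensen's inequality,
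\[
M_{j+1}\le M_j^{1-\lambda}e^{Ct\eta^2R^2}.
\]
Since $\eta^2/\lambda$ is small, it follows that $M_j\le e^{3tR^2/4}$ for all $j$. So $\PP(\tau=j)\le e^{-tR^2/4}$. Iterating \eqref{eq:drift} up to time $\tau$, we obtain
\begin{gather}\label{eq:local}
\E\,\mathcal E_j\le(1-\lambda)^jR^2+C\eta^{2+\gamma}+Cje^{-tR^2/4}.
\end{gather}
Here $tR^2=c\eta^{-2\gamma}$, or $tR^2=cN\eta^{2-4\gamma}$ in the case $\theta=0$. Under either hypothesis on $k$, the right side of \eqref{eq:local} is $O(\eta^{2+\gamma})$ for $k/2\le j\le k$.

Now start from $\nu$. For the Mat\'ern kernel, $\delta\le C\eta^{2-\gamma}\log(1/\eta)$, which is much smaller than $R^2$. Apply \eqref{eq:occ} with $b=R^2/8$ to the first $\lfloor k/2\rfloor$ steps. Outside an event of measure at most
\[
\exp\big(A-cN\eta^{3-2\gamma}k\big)+e^{-ck}\le e^{-cN}+e^{-ck}\le C\eta^3,
\]
there is a time $j\le k/2$ with $\|\mu_j\|_*^2\le R^2/8$, and hence with $\mathcal E_j\le R^2/2$. The strong Markov property at the first such time and \eqref{eq:local} complete the proof.
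\end{proof}

To remove the upper bound on $k$, we restart Lemma \ref{lem:finite} at a late time. This needs a bound on the joint density that does not deteriorate with time. The following lemma, proved in Appendix \ref{app:reg}, provides one for any kernel.

\begin{lemma}\label{lem:reg}
Under the hypotheses of Theorem \ref{thm:erg}, let $L=N/(\theta\eta)$ and let $\nu\le e^Am$ be a probability measure. For every $k\ge0$, the measure $\nu P^k$ is the sum of two nonnegative measures, one bounded by $\exp(L^{11}(A+1))\,m$ and the other of mass at most $e^{-N}$.
\end{lemma}

\begin{theorem}\label{thm:last}
Let $K$ be a Mat\'ern kernel and $V\in C^\infty(\T^d)$. Draw the initial particles independently from a density bounded by $M_0\pi$. There are $C$ and $\eta_0>0$, the latter depending also on $M_0$, such that for $\eta\le\eta_0$ and $N\ge\eta^{-2+\gamma}$ the estimate
\begin{gather}\label{eq:main}
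\E\,\big\|\mu_k-\pi-\alpha\eta g\big\|_*^2\le C\eta^{2+\gamma}
\end{gather}
holds in each of the following cases.

{\rm(a)} The steps are constant $(\theta=0)$, and $\eta^{-3}\le k\le\exp(N\eta^{2-3\gamma})$.

{\rm(b)} $V$ has no invariant direction, $N\exp(-\eta^{-\gamma})\le\theta\le1$, and $k\ge\eta^{-3}$ is arbitrary.
\end{theorem}

\begin{proof}
The initial law is bounded by $e^Am$ with $A=N\log M_0$, and $A\le N\eta^{-\gamma}$ for small $\eta$. Lemma \ref{lem:finite} gives (a). It also gives (b) for $k\le k_1:=\lfloor\exp(\eta^{-3\gamma/2})\rfloor$.

Let $k>k_1$ in case (b). Assumption A holds by Proposition \ref{prop:A}, and $L\le\exp(2\eta^{-\gamma})$. Apply Lemma \ref{lem:reg} at time $k-k_1$. The first measure it provides is bounded by $e^{A'}m$, where
\[
A'=L^{11}(A+1)\le\exp(C\eta^{-\gamma})\le N\eta^{3-\gamma}k_1 .
\]
Lemma \ref{lem:finite} applies to this measure over the remaining $k_1$ steps. The second measure contributes at most $Ce^{-N}$ to \eqref{eq:main}.
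\end{proof}

For example, take $\eta=N^{-2s/(4s-1)}$ and $\theta=1/N$. If $V$ has no invariant direction and $N$ is large, then
\begin{gather}\label{eq:rate}
\sup_{k\ge\eta^{-3}}\big(\E\|\mu_k\|_*^2\big)^{1/2}\le CN^{-\frac12-\frac1{8s-2}} .
\end{gather}
Independent samples from $\pi$ give the order $N^{-1/2}$. By \eqref{eq:rate}, a last iterate with KSD $\varepsilon$ costs $O(\varepsilon^{-5+\gamma})$ kernel evaluations. For comparison, the time averaged guarantee of \cite{LGLN} for full SVGD uses $N^2$ iterations with $N\asymp\varepsilon^{-2}$, hence $O(\varepsilon^{-8})$ evaluations. That result holds on $\R^d$ and tracks the dimension, which ours does not. Mollifying Lipschitz test functions gives $W_1(\mu,\pi)\le C\|\mu\|_*^{1/r}$, so \eqref{eq:rate} also yields a polynomial Wasserstein rate.

\begin{remark}
When $g\ne0$, \eqref{eq:main} shows that the root mean square KSD is asymptotic to $\alpha\eta\|g\|_*$. The order $\eta$ and the factor $1/(p-1)$ are then exact. This is the typical case. If $V=\beta U$ and $n\neq0$, the $n$-th Fourier coefficient of $\nabla^2:(\Sigma\pi)$ is analytic in $\beta$ and equals
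\[
\beta\,\hat U(n)\Big(|n|^4\widehat{K^2}(n)+\int(n\cdot\nabla K(w))^2\big(1+\cos(n\cdot w)\big)\,dw\Big)+O(\beta^2).
\]
The bracket is positive. So for nonconstant $U$, we have $g\ne0$ outside a discrete set of $\beta$.
\end{remark}

\section{Conclusion}

Random batches were introduced into SVGD to reduce its cost. We have shown that, together with an occasional random step size, they also make the particle system geometrically ergodic. For Mat\'ern kernels they keep every late iterate accurate, with an explicit first order bias. Three limitations remain. The total variation rate in Theorem \ref{thm:erg} is not quantified in $N$. For strictly constant steps we prove accuracy over an exponentially long horizon, but not ergodicity. Finally, all results are on the torus, and an extension to $\R^d$ would have to control distant particles, which receive almost no batch noise.

\appendix

\section{Proof of Proposition \ref{prop:A}}\label{app:A}

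Written out, \eqref{eq:inv} is
\begin{multline}\label{eq:inv2}
(\xi(x)-\xi(y))\cdot\nabla K(x-y)\\
+K(x-y)\big(\xi(x)\cdot\nabla V(y)+\xi(y)\cdot\nabla V(x)\big)=-\psi(x)-\psi(y).
\end{multline}
Condition (A1) fails exactly when $e\cdot F(x,\cdot)\equiv0$ for some $x$ and some $e\ne0$.

\begin{proof}[Proof of (a)]
If (A1) failed, $e\cdot\nabla K$ would be the product of $K$ and a smooth function. Its Fourier coefficients $i(e\cdot n)\hat K(n)$ would then be $O(\hat K(n))$, which is false.

An invariant direction gives a constant solution of \eqref{eq:inv2}. Conversely, let $(\xi,\psi)$ be a solution with $\xi\not\equiv0$. Test \eqref{eq:inv2} against $e^{-i(k+n)\cdot x+ik\cdot y}$, where $k\ne0,-n$. This gives
\begin{multline*}
i\hat\xi(n)\cdot\big(k\hat K(k)-(k+n)\hat K(k+n)\big)\\
+\sum_l\big(\hat K(k+l)+\hat K(k+n-l)\big)\,\widehat{\nabla V}(l)\cdot\hat\xi(n-l)=0 .
\end{multline*}
Divide by $\hat K(k)$ and let $k\to\infty$ with $k/|k|\to e$. Dominated convergence applies, since $\hat K(k+l)/\hat K(k)\le C\langle l\rangle^{2s}$ and $V$ is smooth. For every unit vector $e$ and every $n$, we get
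\begin{gather}\label{eq:symbol}
i\hat\xi(n)\cdot\big(2s(e\cdot n)e-n\big)+2\,\widehat{\xi\cdot\nabla V}(n)=0 .
\end{gather}

Let $d\ge2$. By \eqref{eq:symbol}, $(e\cdot n)(e\cdot\hat\xi(n))$ does not depend on $e$, and it vanishes for $e\perp n$. So $\hat\xi(n)=0$ for $n\ne0$. Thus $\xi$ is constant, and \eqref{eq:symbol} says that it is an invariant direction.

Let $d=1$. Then \eqref{eq:symbol} means $\xi'=-\beta V'\xi$ with $\beta=2/(2s-1)$, so $\xi$ is smooth and nowhere zero. Apply $\partial_x\partial_y$ to \eqref{eq:inv2} and set $y=x$. We find $-K''(0)(\xi'+\xi V')+K(0)\xi'V''=0$, that is,
\[
V'\,\big((1-\beta)K''(0)+\beta K(0)V''\big)=0 .
\]
On a component of $\{V'\ne0\}$, the function $V'$ would be affine and would vanish at both ends. Hence $V'\equiv0$.
\end{proof}

\begin{proof}[Proof of (b)]
For $\zeta\in L^2(\T^d;\R^{d+1})$, let $\mathcal T_V\zeta(x,y)=\zeta(x)\cdot\tilde F(x,y)+\zeta(y)\cdot\tilde F(y,x)$, where $\tilde F=(F,-1)$. The operator $\mathcal T_V^*\mathcal T_V$ is multiplication by the matrix $2\int\tilde F(x,y)^{\otimes2}dy$, plus an integral operator with a $C^1$ kernel. Under (A1) this matrix is positive definite. The operator is then Fredholm of index zero, its null vectors are $C^1$, and (A2) is equivalent to its invertibility. This proves openness.

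We next construct one potential that satisfies Assumption A. The functions $1,K,\partial_1K,\dots,\partial_dK$ are linearly independent because $\hat K>0$. By continuity of their Gram matrix, they remain so outside any sufficiently small ball. Let $V_0\not\equiv0$ be supported in such a closed ball $B$. Then (A1) holds, since $F(x,y)=-\nabla K(x-y)$ for $y\notin B$.

Let $(\xi,\psi)$ solve \eqref{eq:inv2} for $V_0$. Taking $x=y\notin B$ gives $\psi=0$ outside $B$. Expanding near the diagonal shows that $\nabla^2K(0)\,\xi$ has an antisymmetric derivative outside $B$. Such a derivative is locally constant. It is zero if $d=1$, and also if $d\ge2$, because the connected set $\T^d\setminus B$ contains closed loops in all coordinate directions. As $\nabla^2K(0)$ is invertible, $\xi$ equals a constant $e$ outside $B$. For $x\in B$ and $y\notin B$, we now have
\[
(\xi(x)-e)\cdot\nabla K(x-y)+K(x-y)\,e\cdot\nabla V_0(x)+\psi(x)=0 .
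\]
Linear independence gives $\xi\equiv e$ and $e\cdot\nabla V_0\equiv0$. Hence $e=0$, and (A2) holds.

To prove density, let $e_1,\dots,e_d$ be the coordinate vectors. If (A1) fails for a potential $W$, then $\log K(x-\cdot)-W$ is constant in some direction $e$, for some $x$. Therefore
\begin{gather}\label{eq:moduli}
|\hat W(n)|=|\widehat{\log K}(n)|
\end{gather}
whenever $e\cdot n\ne0$. In particular, for some $j$ this holds at both $n=e_j$ and $n=2e_j$.

By openness, we may perturb $V_0$ so that it violates \eqref{eq:moduli} at all of these $2d$ frequencies. Given $V$, put $U=V-V_0$ and $V_t=V_0+tU$. After a small perturbation of $V$, the coefficients $\hat U(n)$ at these frequencies are nonzero. For each of them, \eqref{eq:moduli} with $W=V_t$ has at most two real roots $t$, and they are nonzero. Multiplying $\hat U(\pm e_j)$ by a suitable real number close to $1$ separates the roots for $e_j$ from those for $2e_j$. Then every $V_t$ satisfies (A1).

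The operator $\mathcal T_{V_t}^*\mathcal T_{V_t}$ is a polynomial in $t$. In a complex neighborhood of $[0,1]$, this polynomial is an invertible multiplication operator plus a compact operator, and it is invertible at $t=0$. By the analytic Fredholm theorem, it is invertible for all but finitely many $t\in[0,1]$. Letting $t\to1$ proves density.
\end{proof}

\section{Proof of Lemma \ref{lem:reg}}\label{app:reg}

\begin{proof}
Let $D=Nd$, and divide time into blocks of length $T=\lceil L^3\rceil$. Note that $L\ge1/\eta$ is large.

\emph{Step 1: marked steps.} Consider the block $1,\dots,T$. We mark some of its steps inductively. Suppose that fewer than $D$ steps have been marked before step $j$. Choose, measurably, a unit vector $\xi$ orthogonal to $\partial Z_{j-1}/\partial\eta_i$ for all marked $i<j$. Mark step $j$ if $\eta_j$ was drawn from the uniform law and
\[
|\xi\cdot Y_{\omega_j,\eta_j}(Z_{j-1})|\ge c/N,
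\]
with $c$ from Lemma \ref{lem:dir}. The block \emph{succeeds} if $D$ steps are marked. Write $P^T=\mathcal R+\mathcal N$, where $\mathcal R$ and $\mathcal N$ are the kernels restricted to success and to failure.

Call step $j$ \emph{eligible} if $Z_{j-1}\in\G$. By Lemma \ref{lem:dir}(b), until success each eligible step is marked with conditional probability at least $c\theta/N$. The expected number of eligible steps before success is thus at most $DN/(c\theta)\le CL^2$. By Markov's inequality, from any starting point,
\begin{gather}\label{eq:fail}
\PP(\text{the block has at least $T/2$ eligible steps and fails})\le1/100 .
\end{gather}

\emph{Step 2: success gives a bounded density.} We have $\partial Z_j/\partial\eta_j=(D_z\Phi_{\omega_j,\eta_j})Y_{\omega_j,\eta_j}$, and the singular values of $D_z\Phi$ are at least $1/2$. Consider the volume spanned by the derivatives with respect to the marked steps. An unmarked step multiplies it by at least $2^{-D}$, and a marked step by at least $2^{-D}c/N$.

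Fix the starting point, the divisions, and the set of steps drawn from the uniform law. Fix a subset $I$ of these steps with $|I|=D$, and fix the step lengths outside $I$. Let $\Psi:[0,2\eta]^D\to\T^D$ map the remaining lengths to $Z_T$, and let $E$ be the subset of the cube on which the marked set is $I$. By the chain rule, the first two derivatives of $\Psi$ are bounded by $M=e^{CT}$. After enlarging $C$, we have on $E$
\[
|\det D\Psi|\ge2^{-DT}(c/N)^D\ge M^{-D},
\]
so the least singular value of $D\Psi$ is at least $M^{1-2D}$ there.

Cut the cube into at most $M^{CD^2}$ subcubes of diameter at most $M^{-2D}/2$. On a subcube that meets $E$, the derivative $D\Psi$ varies by at most $M^{1-2D}/2$ and the image has diameter less than one. So $\Psi$ is injective on it. By the change of variables formula, the image of the uniform law restricted to $E$ has density at most $\eta^{-D}M^{CD^2}$. Sum over the at most $2^T$ sets $I$, and average over the other variables. Since the density of $m$ is at least $e^{-CN}$, we obtain
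\begin{gather}\label{eq:R}
\mathcal R(z,\cdot)\le e^{CN^2T}m\le e^{L^6}m\qquad\text{for every }z .
\end{gather}

\emph{Step 3: repeated failure is rare.} Start from $m$ and run $i\ge1$ blocks. Apply \eqref{eq:occ} with the constant $b_0$ from the proof of Theorem \ref{thm:erg}. Outside an event of probability $e^{-2i}$, at most $iT/4$ steps are ineligible, so at least $i/2$ blocks have $T/2$ or more eligible steps. By \eqref{eq:fail} and a union bound over sets of blocks,
\begin{gather}\label{eq:N}
(m\mathcal N^i)(\T^D)\le e^{-2i}+2^i\,100^{-i/2}\le e^{-i}.
\end{gather}

\emph{Step 4: the last success.} Write $k=jT+q$ with $0\le q<T$. Decomposing according to the last successful block and using \eqref{eq:R},
\[
\nu P^k=\nu\mathcal N^jP^q+\sum_{i=0}^{j-1}\big(\nu P^{(j-1-i)T}\mathcal R\big)\mathcal N^iP^q\le e^{A+L^6}\sum_{i\ge0}m\mathcal N^iP^q .
\]
Let $i_0=\lceil A+L^6+N\rceil$. By \eqref{eq:N}, the terms with $i>i_0$ have total mass at most $e^{-N}$. For $i\le i_0$, use $m\mathcal N^iP^q\le mP^{iT+q}\le e^{NT(i_0+1)}m$. These terms add up to at most
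\[
(i_0+1)\exp\big(A+L^6+NT(i_0+1)\big)\,m\le\exp\big(L^{11}(A+1)\big)\,m .\qedhere
\]
\end{proof}

\end{document}
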